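# A TIGHT LOG-STAR LOWER BOUND ON POLICY UPDATES IN SHORT-HORIZON LINEAR CONTEXTUAL BANDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Can a linear contextual bandit be minimax-optimal with far fewer policy updates than dimensions? How few are enough? We consider oblivious contexts in dimension $d$, at most $K$ actions per round, unit norm bounds, independent sub-Gaussian noise, and a known horizon $T$. For every $T,d,K$ and every update budget $1\le B\le d/4$, the minimax expected regret is

$$\Theta\big(\min\{T,\ \mathfrak R_{\rm seq}+T\sqrt{r/B}\}\big).$$

Here $\mathfrak R_{\rm seq}$ is the minimax regret with immediate feedback, and $r$ is an explicit factor between $1$ and $1+\log^*K$. The lower bound allows adaptively timed feedback and history-dependent actions. The matching algorithm uses equal batches and one fixed policy per batch. This determines the number of updates needed for constant-factor minimax regret whenever $T\le d^2$ and that regret is a sufficiently small fraction of $T$. For $K\ll T\le d^2/K$, the answer is $\Theta(\sqrt{T/K}\,\log^*K)$.

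## 1 INTRODUCTION

The `GATE` algorithm of Anonymous (2027) has regret $\mathcal O(\sqrt{dTq\log(1+T/d)})$, where $q\asymp\min\{d,\log K\}$, and makes $\widetilde{\mathcal O}(d)$ policy updates. Its authors show that this count is nearly minimal, but their proof requires $T\gtrsim d^2q\log T$. That condition excludes every horizon below $d^2$ and, for large action sets, every horizon below $d^3$.

At these shorter horizons, their argument leaves one obstruction. An adversary can present independent binary decisions on successive coordinates. A learner with $B$ feedback queries then pays $\Omega(T/\sqrt B)$, so regret $R$ needs $\Omega(T^2/R^2)$ queries. This can be polynomially smaller than $d$, which raises two questions:

1. *How far can the number of updates be reduced at short horizons without losing more than a constant factor in regret?*
2. *Is a policy that stays fixed within each batch weaker than a learner that only lacks the new rewards?*

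**Our contributions.** We answer both under Assumption 1.

- **A log-star lower bound.** The coordinate bound is not tight. Constant-factor minimax regret can require a further factor of order $\log^*K$ in the number of queries, and never more (Theorem 1 and Corollary 1).
- **The full tradeoff for budgets $B\le d/4$.** An algorithm with equal batches and fixed policies matches the lower bound up to universal constants (Theorem 2). At these budgets, neither adaptive batch endpoints nor within-batch memory improves the order of the regret.
- **Polynomially fewer updates than `GATE`.** The saving occurs even inside the range where `GATE` was proved regret-optimal. At $K=2^d$ and $T=d^{5/2}$, the optimal count is $\Theta(\sqrt d/\log d)$. The extra horizon condition in its feedback lower bound therefore cannot be dropped.

Our guarantees concern expected regret with a known horizon. We do not address the iterated-logarithmic gap that `GATE` leaves at long horizons.

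## 2 RELATED WORK

Table 1: Updates needed for constant-factor minimax regret. The second and last columns are tight up to constants.

| Regime | Minimax regret | Update bound of `GATE` | Optimal updates (Corollary 1) |
|---|---|---|---|
| $K\ll T\le d^2/K$ | $K^{1/4}T^{3/4}$ | its regret bound is larger | $\sqrt{T/K}\,\log^*K$ |
| $K=d,\ T=d^{3/2}$ | $\sqrt{dT}\log d$ | $\widetilde{\mathcal O}(d)$ | $\sqrt d/\log^2d$ |
| $K=2^d,\ T=d^{5/2}$ | $d\sqrt{T\log d}$ | $\mathcal O(d\log\log d)$ | $\sqrt d/\log d$ |

**Sequential linear contextual bandits.** Layered elimination originates with Auer (2002) and Chu et al. (2011). Li et al. (2024) introduced variable confidence levels for it, together with a hierarchical lower bound. Anonymous (2027) obtained the constant-factor rate for $T\ge d^{2+\delta}$, and we borrow their practice of charging only the error beyond a confidence radius. In unrestricted dimension, Abe & Long (1999) proved the bounds $\Omega(K^{1/4}T^{3/4})$ and $\mathcal O(K^{1/2}T^{3/4})$. Our comparison needs the sequential rate at every horizon, so Appendix D proves the required lower bound.

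**Batched learning and limited adaptivity.** Determinant-based switching (Abbasi-Yadkori et al., 2011) and the lower bound of Ruan et al. (2021) concern budgets of order $d$ or more. For prescribed batches, $K={\rm poly}(d)$ and $T\ge d^2$, Han et al. (2020) obtain regret $\widetilde{\mathcal O}(\sqrt{dT}+dT/B)$. Their lower bound contains the term $\min\{T/\sqrt B,T\sqrt d/B\}$. Anonymous (2027, Lemma 15) prove the coordinate bound for adaptively timed queries.

**Rounds of adaptivity.** Agarwal et al. (2017) showed that $\Theta(\log^*k)$ rounds are necessary and sufficient to find the best of $k$ arms with optimal worst-case sample complexity. Lemma 1 is a version of their lower bound, and our tower of candidate sets follows their acceleration of median elimination (Even-Dar et al., 2006). We show that this effect enters contextual regret, and that it accounts for the entire gap in the coordinate bound.

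## 3 PRELIMINARIES AND MAIN RESULTS

### 3.1 Model and feedback protocol

Fix integers $T\ge1$ and $d,K\ge2$. Round $t$ presents at most $K$ features $x_{t,a}\in\mathbb R^d$. Playing $a_t$ generates the reward $Y_t=x_{t,a_t}^\top\theta+\eta_t$. The regret is $R_T=\sum_t\max_a(x_{t,a}-x_{t,a_t})^\top\theta$.

**Assumption 1.** *The parameter and all features are chosen before play and have Euclidean norm at most one. The variables $\eta_t$ are independent, have mean zero, and are 1-sub-Gaussian.*

A *query*, made between two rounds, reveals all rewards generated since the previous query. We compare three minimax expected regrets.

- $\mathfrak R_{\rm seq}$ allows unlimited queries.
- $\mathfrak R_{\rm fb}(B)$ allows at most $B$ queries in expectation on every instance. Actions and query times may depend on everything observed.
- $\mathfrak R_{\rm fix}(B)$ allows a query only after every $\lceil T/B\rceil$ rounds. Within a batch, one fixed randomized map sends the current action set to an action.

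Thus $\mathfrak R_{\rm seq}\le\mathfrak R_{\rm fb}(B)\le\mathfrak R_{\rm fix}(B)$.

The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants. For $x>0$, $\log^*x$ is the least number of natural logarithms that brings $x$ to at most one. We repeatedly use

$$\log^*e^x=\log^*x+1,\qquad \log^*(xy)\le\max\{\log^*x,\log^*y\}+1. \tag{1}$$

### 3.2 The lower bound and its tightness

Define

$$q=\min\{d,\log(e+K)\},\qquad u=\frac{TK}{d^2},\qquad n=\max\Big\{\sqrt{\frac TK},\frac Td\Big\},$$

$$\kappa=\min\{q,\log(e+u)\},\qquad \Lambda=\log\Big(e+\frac{T\min\{d,K\}}{d^2\kappa}\Big).$$

Then $\kappa,\Lambda\ge1$ and $n/d=\max\{\sqrt u,u\}/K$. For an integer $B\ge1$, put

$$r=1+\big(\log^*q-\log^*(n/B)\big)_+,\qquad \Delta^2=\frac{\kappa\Lambda}{n}+\frac rB.$$

All statements below are under Assumption 1.

**Theorem 1 (Feedback lower bound).** *If $1\le B\le d/4$, then $\mathfrak R_{\rm fb}(B)\gtrsim T\min\{1,\Delta\}$.*

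**Theorem 2 (Matching fixed policies).** *For every $B\ge1$, $\mathfrak R_{\rm fix}(B)\lesssim T\min\{1,\Delta\}$.*

The first term of $\Delta^2$ is the sequential benchmark.

**Proposition 1.** *$\mathfrak R_{\rm seq}\asymp T\min\{1,\sqrt{\kappa\Lambda/n}\}$.*

The upper half is Theorem 2 with $B\to\infty$. Inverting the tradeoff gives the number of updates.

**Corollary 1 (Updates at the minimax regret target).** *Let $r_*=1+\log^*q-\log^*\kappa$ and $B_*=r_*n/(\kappa\Lambda)$.*

1. *For all $T,d,K$, $\mathfrak R_{\rm fix}(\lceil B_*\rceil)\lesssim\mathfrak R_{\rm seq}$.*
2. *For every $C\ge1$ there is $c>0$ with the following property. If $T\le d^2\kappa\Lambda$ and $\mathfrak R_{\rm seq}\le cT$, then a learner with worst-case expected regret at most $C\,\mathfrak R_{\rm seq}$ has worst-case expected query count at least $cB_*$.*

In the range of part 2, $B_*\asymp r_*T^2/\mathfrak R_{\rm seq}^2$. When $K\le T\le d^2/K$, we have $r_*\asymp\log^*K$. When $T\ge d^2$, we have $r_*=1$.

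The same estimator also helps at long horizons, where the bound of Han et al. (2020) needs about $\sqrt{dT}$ prescribed batches.

**Proposition 2.** *For all $T,d,K$, $\mathfrak R_{\rm fix}(\lceil\sqrt{T/q}\,\rceil)\lesssim\sqrt{dTq\log(e+T/d)}$.*

## 4 ALGORITHM: TWO-RIDGE ELIMINATION

### 4.1 Design principles

With fewer than $d$ updates, a whole batch may repeat a direction that the frozen design barely covers. A lightly regularized estimate is too noisy in that direction, while a heavily regularized one is too biased elsewhere.

We therefore split each feature in two. One part is covered by past data and is estimated with a small ridge. The other would be covered if the present action set filled the batch, and is estimated with a large ridge. The bias of this second part can be charged to a potential that telescopes over batches. Adding the current features to the design recalls the forecaster of Vovk (2001) and Azoury & Warmuth (2001).

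A union bound over all actions can also be too expensive. Each elimination layer therefore has $\mathcal O(r)$ *levels*, which pass on rapidly shrinking candidate sets. A *module* is one level of one layer, and it keeps its own data.

### 4.2 Algorithm description

**Parameters.** Assume $\Delta<1$, since otherwise $R_T\le2T$ suffices. Batches have length $\ell=\lceil T/B\rceil$. Set $\kappa_0=\kappa$, $\kappa_1=n\Delta^2$, and $\kappa_{j+1}=e^{\kappa_j}$ for $j\ge1$. Starting from $k_0=K$, let

$$h_j=\begin{cases}\lceil k_je^{-6\kappa_j}\rceil,&\kappa_j<q,\\ 1,&\kappa_j\ge q,\end{cases}\qquad k_{j+1}=2h_j.$$

The last level $J$ is the first index with $h_J=1$. The layers are $s=L,\dots,1$, where $L=\lceil\log_2(1/\Delta)\rceil$. Module $(s,j)$ uses $h=h_j$, $k=k_j$, and

$$p=2^{-s-j-1}\frac{\kappa_0}{\kappa_j},\qquad \varepsilon=2^{3s/4}\Delta,\qquad \gamma=\frac{9s\kappa_j}{\varepsilon},$$

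$$\nu=\frac\gamma\varepsilon,\qquad \lambda=\min\Big\{\nu,\max\Big\{\kappa_j,\frac{pT\Delta^2}{2^jk_j}\Big\}\Big\}.$$

Since $\varepsilon\le2$, we have $1\le\kappa_j\le\lambda\le\nu$. All ties follow a fixed rule.

**One module.** Write $x_i=x_{i,a_i}$ for played features and $x_a=x_{t,a}$ for current ones. Let $\bar t$ be the first round of the current batch. With sums restricted to rounds assigned to the module, put

$$\Sigma_t=\sum_{i<t}x_ix_i^\top,\qquad b=\sum_{i<\bar t}x_iY_i,\qquad V=\lambda I+\Sigma_{\bar t},\qquad W=\nu I+\Sigma_{\bar t}.$$

If its input $A$ has fewer than $2h-1$ actions, the module is *inactive* and passes on $A$. Otherwise it takes four steps.

1. Among distributions $\pi$ on $A$ with $\pi(a)\le1/h$, maximize $\log\det Z$, where $Z=V+p\ell G$ and $G=\sum_a\pi(a)x_ax_a^\top$.
2. Put $v={\rm tr}(GZ^{-1})$. Call $a\in A$ *covered* if $x_a^\top Z^{-1}x_a\le v$.
3. For covered $a$, put $y_a=VZ^{-1}x_a$ and $z_a=x_a-y_a$. Define
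$$\widehat\mu(a)=y_a^\top V^{-1}b+z_a^\top W^{-1}b,\qquad \sigma=2\sqrt v+\nu^{-1/2},\qquad \rho=3\gamma\sigma^2+2\varepsilon.$$
4. Let $H$ hold the $h$ covered actions with the largest estimates, and let $m=\min_H\widehat\mu$. Pass on $H$ together with all uncovered actions.

Step 1 is a capped Kiefer–Wolfowitz (1960) design. By first-order optimality, the average of $x_a^\top Z^{-1}x_a$ over any $h$ actions is at most $v$. Hence at most $h-1$ actions are uncovered, $H$ exists, and level $j$ always receives at most $k_j$ actions.

**One layer.** Pass the layer's input through levels $0,\dots,J$. Let $\mathsf L=\max_j(m_j-\rho_j)$ over active levels, and let $H^\circ$ be the set $H$ of a maximizing level. An action *survives* if it is covered at some active level $j$ with $\widehat\mu_j(a)+\rho_j\ge\mathsf L$. In particular, all of $H^\circ$ survives.

**One round.** Give the action set to layer $L$, and give each layer's survivors to the next. Independently draw the label $(s,j)$ with probability $p_{s,j}$, and no label with the remaining probability.

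- If the labelled module is active, toss a fair coin and sample either from its $\pi$ or uniformly from its input. Assign the round to that module.
- Otherwise play uniformly from layer 1's set $H^\circ$ and discard the reward.

The rule reads only frozen statistics, so it is fixed within each batch.

## 5 REGRET AND POLICY UPDATE ANALYSIS

### 5.1 Each query adds at most two exponentials to the likelihood ratio

**Lemma 1.** *Among $k$ arms with $N(0,1)$ noise, a uniformly chosen arm $a$ has mean $g$ and the others have mean zero. A learner makes at most $N$ pulls and $f$ queries, where $Ng^2\le Mk$ and $M\ge1$. If*

$$\log^*k\ge\log^*M+2f+5,$$

*then it identifies $a$ with probability at most $1/2$.*

*Proof.* Let $\mathcal H_i$ contain the learner's random seed and the rewards revealed by its first $i$ queries. Let $L_i^a$ be the likelihood ratio on $\mathcal H_i$ of hypothesis $a$ against the all-zero instance. For any $\mathcal H_i$-measurable set $F$ of at most $\alpha k$ arms, a change of measure gives

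$$\Pr(a\in F,\ L_i^a\le\tau)\le\alpha\tau. \tag{2}$$

Put $\tau_0=M+16$ and $\tau_i=\exp(\tau_{i-1}^4)$. Fix $i$ and write $\tau=\tau_{i-1}$. The number $N_i(a')$ of pulls of $a'$ revealed by query $i$ is $\mathcal H_{i-1}$-measurable; set it to zero if that query is never made. At most $k/\tau^2$ arms have $N_i(a')g^2>\tau^3$. By (2), the event that $a$ is one of them and $L_{i-1}^a\le\tau$ has probability at most $1/\tau$.

Given $a$ and $\mathcal H_{i-1}$, the increment $\log(L_i^a/L_{i-1}^a)$ is $N(w/2,w)$ with $w=N_i(a)g^2$. If $w\le\tau^3$ and $L_{i-1}^a\le\tau$, Chebyshev's inequality bounds the probability of $L_i^a>\tau_i$ by $\tau^3/(\tau^4/2)^2\le1/\tau$. Therefore

$$\Pr(L_f^a>\tau_f)\le\sum_{i<f}2/\tau_i\le1/4.$$

Applying (2) to the learner's answer bounds its success probability by $1/4+\tau_f/k$. Finally, $\tau_i\le\exp\exp\tau_{i-1}$ and $\log^*\tau_0\le\log^*M+3$. Thus $\log^*(4\tau_f)\le\log^*M+2f+4$, which gives $k>4\tau_f$. ∎

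### 5.2 An expected budget cannot serve every block

The next step uses the reward-suppression coupling of Anonymous (2027).

**Lemma 2.** *Let $f\ge0$ be an integer, and let $m=\lceil4B/(f+1)\rceil\le T$ and $N=\lfloor T/m\rfloor$. Let $\mathcal X\subset\mathbb R^k$ be $\{\pm1\}$ (with $k=1$) or $\{e_1,\dots,e_k\}$, where $|\mathcal X|\le K$ and $mk\le d$. Consider $N$ rounds with action set $\mathcal X$, standard Gaussian noise, and parameter $x/\sqrt m$ for uniform $x\in\mathcal X$. Suppose every learner with at most $f$ queries plays $x$ with probability at most $1/2$ in each round. Then $\mathfrak R_{\rm fb}(B)\ge T/(8\sqrt m)$.*

*Proof.* Play $m$ independent copies consecutively on disjoint coordinates, and fill the remaining rounds with zero features. The parameter has norm one, and each wrong action costs at least $1/\sqrt m$.

Let $E_i$ be the event that more than $f$ queries fall strictly inside block $i$. Everything before that block is independent of its hidden action and can be treated as a random seed. Modify the learner so that it plays a fixed action instead of making its $(f+1)$-st internal query. The two learners agree outside $E_i$. So in each round of the block, the original errs with probability at least $1/2-\Pr(E_i)$.

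The budget also holds on average over the prior, so $\sum_i\Pr(E_i)\le B/(f+1)\le m/4$. The average regret is therefore at least $N\sqrt m/4\ge T/(8\sqrt m)$. ∎

Appendix C takes $f\asymp r$. Only about $B/r$ blocks are then needed to exhaust the budget, so the norm constraint permits a gap of order $\sqrt{r/B}$ in each.

### 5.3 The bias of a frozen estimate telescopes

Write $\mu_a=x_a^\top\theta$. For a covered action of an active module, put $\xi(a)=(|\widehat\mu(a)-\mu_a|-\rho)_+$, and set $\xi(a)=0$ otherwise. Inactive modules have $G=0$ and $v=\rho=0$. Let $\langle\xi\rangle_{h'}$ be the average of the $h'$ largest values of $\xi$, padded with zeros. Let $a^\star$ be the best action in the layer's input.

**Lemma 3.** *For module $(s,j)$ there are random variables $\omega_t\ge0$ such that*

$$\mathbb E\sum_t\omega_t\le\frac{10\ell\nu}{\gamma}+\frac{k\lambda}{p\varepsilon}\mathbf 1\{\lambda>\kappa_j\},\qquad \mathbb E\sum_tv_t\le\frac{4d}{p}\log\Big(1+\frac{pT}{d\lambda}\Big). \tag{3}$$

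*In every round and for every $h'\ge1$,*

$$\mathbb E\xi(a^\star)\le\mathbb E\omega_t+\frac{2e^{-\gamma\varepsilon}}\gamma,\qquad \mathbb E\langle\xi\rangle_{h'}\le\mathbb E\omega_t+\frac1\gamma\log\Big(1+e^{-\gamma\varepsilon}\min\Big\{\frac{2k}{h'},2^{d/2}\Big\}\Big). \tag{4}$$

The proof is in Appendix A. Batching enters only through $10\ell\nu/\gamma=10\ell/\varepsilon$, with no factor of $d$ or $K$.

### 5.4 Levels contribute through their largest radius

For one layer, put $\bar\rho=\max_j\rho_j$ and $\bar\xi=\sum_j\big(\xi_j(a^\star)+\langle\xi_j\rangle_{h_j}\big)$.

**Lemma 4.** *Relative to $a^\star$:*

1. *the best survivor loses at most $\bar\xi$;*
2. *a uniform action from $H^\circ$ loses at most $2\bar\rho+\bar\xi$ on average;*
3. *every survivor $a$ loses at most $4\bar\rho+\bar\xi+\sum_j\xi_j(a)$.*

*Proof.* Let $j$ be the level that drops $a^\star$, or $J$ if none does. There $a^\star$ is covered and $\widehat\mu_j(a^\star)\le m_j$. Hence

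$$\mu_{a^\star}\le\mathsf L+2\bar\rho+\xi_j(a^\star).$$

If $a^\star$ does not survive, this holds without $2\bar\rho$. If level $i$ defines $H^\circ$, the average mean on $H^\circ$ is at least $\mathsf L-\langle\xi_i\rangle_{h_i}$. These bounds prove the first two claims. Every survivor has $\mu_a\ge\mathsf L-2\bar\rho-\sum_j\xi_j(a)$, which proves the third. ∎

Exploration at level $i$ gives each action probability at most $1/h_i$. By Lemma 4, the conditional expected regret of a round is thus at most

$$2^{1-L}+2\bar\rho_1+2\sum_{s=1}^L\bar\xi_s+\sum_{s=2}^L\sum_{i=0}^Jp_{s-1,i}\Big(4\bar\rho_s+\sum_j\langle\xi_{s,j}\rangle_{h_i}\Big). \tag{5}$$

Appendix B sums this bound. The radii enter through a maximum, while the batching costs $\ell/\varepsilon$ add over $\mathcal O(r)$ levels. Balancing $T\varepsilon$ against $r\ell/\varepsilon$ gives $T\sqrt{r/B}$.

## A PROOF OF THE MODULE BOUNDS

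### A.1 The feature split

Write $\|x\|_V^2=x^\top Vx$. For a covered action, $z_a=p\ell GZ^{-1}x_a$. The relations $V\preceq Z$, $p\ell G\preceq Z$, $V\preceq W$ and $\nu I\preceq W$ give

$$\|y_a\|_{V^{-1}}\le\sqrt v,\qquad \|y_a\|_{V^{-1}}+\|z_a\|_{W^{-1}}\le\sigma,\qquad (z_a^\top\beta)^2\le vp\ell\,\beta^\top G\beta \tag{6}$$

for every $\beta$. The middle bound uses $\|z_a\|_{W^{-1}}\le\|x_a\|_{W^{-1}}+\|y_a\|_{W^{-1}}$.

For $\alpha\in\{\lambda,\nu\}$, let $\beta_t^\alpha=\alpha(\alpha I+\Sigma_t)^{-1}\theta$. Then

$$\widehat\mu(a)-\mu_a=\zeta_a-y_a^\top\beta_{\bar t}^\lambda-z_a^\top\beta_{\bar t}^\nu,\qquad \zeta_a=(V^{-1}y_a+W^{-1}z_a)^\top\sum_{i<\bar t}x_i\eta_i.$$

### A.2 Bias

The potential $\phi_t=\alpha^2\theta^\top(\alpha I+\Sigma_t)^{-1}\theta$ is nonincreasing and lies in $[0,\alpha]$. Put $P=\alpha I+\Sigma_{\bar t}$ and $E=P^{-1}-(\alpha I+\Sigma_t)^{-1}$. Since $0\preceq E\preceq P^{-1}$, we have $EPE\preceq E$. Therefore

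$$\|\beta_{\bar t}^\alpha-\beta_t^\alpha\|_P^2\le\phi_{\bar t}-\phi_t.$$

The sum of these terms over all rounds is at most $\ell\alpha$.

On an assigned round, the Sherman–Morrison formula and $\alpha\ge1$ give $\phi_t-\phi_{t+1}\ge(x_t^\top\beta_t^\alpha)^2/2$. An active module uses each of its two sampling rules with probability $p/2$. Summing over its active rounds yields

$$\mathbb E\sum_tp\,\|\beta_t^\alpha\|_{G_t}^2\le4\alpha,\qquad \mathbb E\sum_t\max_{a\in A}(x_a^\top\beta_t^\alpha)^2\le\frac{4k\alpha}p. \tag{7}$$

Define

$$D_t=\|\beta_{\bar t}^\lambda-\beta_t^\lambda\|_V^2+\|\beta_{\bar t}^\nu-\beta_t^\nu\|_W^2+p\ell\|\beta_t^\nu\|_G^2+p\ell\|\beta_t^\lambda\|_G^2,$$

so that $\mathbb E\sum_tD_t\le10\ell\nu$. Up to sign, the bias equals

$$y_a^\top(\beta_{\bar t}^\lambda-\beta_t^\lambda)+z_a^\top(\beta_{\bar t}^\nu-\beta_t^\nu)+z_a^\top\beta_t^\nu+y_a^\top\beta_t^\lambda.$$

By (6), the absolute values of the first three terms and of $z_a^\top\beta_t^\lambda$ sum to at most $2\sigma\sqrt{D_t}\le\gamma\sigma^2+D_t/\gamma$. There are two cases for the fourth term.

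- If $\lambda=\kappa_j$, then $\|\beta_t^\lambda\|_V^2\le\lambda$. Hence $|y_a^\top\beta_t^\lambda|\le\sigma\sqrt\lambda\le\gamma\sigma^2+\varepsilon$.
- If $\lambda>\kappa_j$, write $y_a=x_a-z_a$ and use $|x_a^\top\beta|\le\varepsilon+(x_a^\top\beta)^2/(4\varepsilon)$.

The absolute bias is thus at most $2\gamma\sigma^2+\varepsilon+\omega_t$, where

$$\omega_t=\frac{D_t}\gamma+\mathbf 1\{\lambda>\kappa_j\}\max_{a\in A}\frac{(x_a^\top\beta_t^\lambda)^2}{4\varepsilon}$$

on active rounds and $\omega_t=0$ otherwise. With (7), this proves the first part of (3).

### A.3 Noise

Condition on all private randomness and on the noises of all rounds not carrying this module's label. By induction over batches, this fixes the inputs and data of all earlier modules. It also fixes this module's inputs, designs, covered sets and played features, because none of these uses its own rewards or those of later modules. The action $a^\star$ is fixed as well. The module's own noises keep their product law.

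By (6), we can write $\zeta_a=c_a^\top\zeta$, where $\|c_a\|_2\le\sigma$ and $\zeta\in\mathbb R^d$ is a 1-sub-Gaussian vector. Put $X_a=\exp(\gamma|\zeta_a|-\gamma^2\sigma^2)$. Then $\mathbb EX_a\le2$. With an independent standard Gaussian vector $g$,

$$\mathbb E\max_aX_a\le\mathbb Ee^{\|\zeta\|^2/4}=\mathbb Ee^{g^\top\zeta/\sqrt2}\le\mathbb Ee^{\|g\|^2/4}=2^{d/2}.$$

The bias bound gives $\xi(a)\le\omega_t+\gamma^{-1}\log(1+e^{-\gamma\varepsilon}X_a)$. Now apply Jensen's inequality, using $\langle X\rangle_{h'}\le\min\{\sum_aX_a/h',\max_aX_a\}$. This proves (4).

### A.4 Radii

Condition on the start of a batch. This fixes all of its matrices $G_t$; pad a short final batch with zeros. The map $X\mapsto{\rm tr}(X(V+X)^{-1})$ is concave on positive semidefinite matrices. With sums over the batch, it follows that

$$\sum_tv_t\le\sum_t{\rm tr}\Big(G_t\Big(V+p\sum_iG_i\Big)^{-1}\Big).$$

Let $\widetilde V_t$ be $V$ plus the outer products of the features sampled from $\pi$ earlier in this batch. Then $\mathbb E\widetilde V_t\preceq V+p\sum_iG_i$. By operator convexity of inversion, the last display is at most

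$$\mathbb E\sum_t{\rm tr}(G_t\widetilde V_t^{-1})=\frac2p\,\mathbb E\sum_{t\text{ sampled from }\pi}\|x_t\|^2_{\widetilde V_t^{-1}}\le\frac4p\,\mathbb E\log\frac{\det V^+}{\det V}.$$

Here $V^+$ is the design after the batch, and we used $w\le2\log(1+w)$ on $[0,1]$. Sum over batches and apply the trace–determinant inequality with $\mathbb E\,{\rm tr}\,\Sigma_{T+1}\le pT$. This completes (3). ∎

## B PARAMETER VERIFICATION AND THE UPPER BOUNDS

### B.1 The level schedule

We have $\kappa_1\ge\max\{\kappa_0,n/B\}$. Hence the $\kappa_j$ are nondecreasing, $\sum_j\kappa_j^{-1}\le3/\kappa_0$, and $J\le r+1$ by (1). Also $T\Delta^2\ge T/n\ge\min\{\sqrt K,d\}\gtrsim r$, so

$$(J+1)\ell\lesssim T\Delta^2. \tag{8}$$

Next,

$$\min\{2k_j/h_j,2^{d/2}\}\le e^{7\kappa_j},\qquad \min\{2K/h_i,2^{d/2}\}\le e^{7(i+1)\kappa_i}. \tag{9}$$

When the relevant $\kappa_j$ or $\kappa_i$ is at least $q$, use $\min\{2K,2^{d/2}\}\le2e^q$. Otherwise use the definition of $h_j$ and $K/h_i\le\prod_{j\le i}k_j/h_j$.

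Finally, the quantity $\Gamma_j=d\log(1+d^{-1}\min\{T/\kappa_j,2^jk_j/\Delta^2\})$ satisfies

$$4^j\kappa_j^2\,\Gamma_j/\kappa_0\le T\Delta^2. \tag{10}$$

We check this in three cases.

- If $j=0$ and $u\le1$, use $\Gamma_0\le K/\Delta^2$ and $\Delta^4\ge\kappa K/T$.
- If $j=0$ and $u>1$, then $\Delta^2\ge d\kappa\Lambda/T$, which gives $\Gamma_0\le d\Lambda$.
- If $j\ge1$, note that $h_i\ge2$ implies $k_{i+1}\le4k_ie^{-6\kappa_i}\le k_ie^{-2\kappa_i}/8$. So $8^jk_j\kappa_j^2$ is nonincreasing for $1\le j\le J$. The existence of level 1 forces $\kappa=\log(e+u)$, and hence $8k_1\kappa_1^2\le Ke^{-2\kappa}n^2\Delta^4\le T\Delta^4$. Now use $\Gamma_j\le2^jk_j/\Delta^2$.

### B.2 Proof of Theorem 2

Fix a layer $s$. Each radius is at most $24\gamma v+8\varepsilon$. If $\lambda=\nu$, then $\gamma v\le\varepsilon$ on every path. Otherwise (3) and (10) give

$$\gamma\,\mathbb E\sum_tv_t\le4\gamma\Gamma_j/p\lesssim s2^{s/4}2^{-j}T\Delta.$$

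Bound the maximum over levels of this second kind by their sum. We obtain

$$\mathbb E\sum_t\bar\rho_s\lesssim2^{3s/4}T\Delta.$$

The definition of $\lambda$, together with (3) and (8), gives

$$\sum_j\mathbb E\sum_t\omega_t\le\sum_j\frac{10\ell+2^{-j}T\Delta^2}{\varepsilon}\lesssim2^{-3s/4}T\Delta.$$

Now combine (4) and (9) with $\gamma\varepsilon=9s\kappa_j$ and $\sum_j\gamma_{s,j}^{-1}\le\varepsilon/\kappa_0$:

$$\mathbb E\sum_t\bar\xi_s\lesssim2^{-3s/4}T\Delta+T\varepsilon e^{-2s}\lesssim2^{-3s/4}T\Delta,$$

$$\mathbb E\sum_t\sum_j\langle\xi_{s,j}\rangle_{h_i}\lesssim(i+1)\frac{\kappa_i}{\kappa_0}2^{3s/4}T\Delta.$$

Insert these bounds into (5). Since $p_{s-1,i}=2^{-s-i}\kappa_0/\kappa_i$, all sums converge. Together with $2^{-L}\le\Delta$, this gives $\mathbb ER_T\lesssim T\Delta$. ∎

### B.3 Proof of Proposition 2

Take $\Delta^2=dq\log(e+T/d)/T$, which we may assume is below one. Use a single level with $\kappa_0=q$ and $h_0=1$, and set $\lambda=q$ and $\nu=\max\{q,p\ell\}$. Then $Z\preceq2W$, so (6) holds with $\sigma=4\sqrt v$. Use this value in the radius; the proof of Lemma 3 is unchanged.

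Equation (3) again gives $\mathbb E\sum_t\bar\rho_s\lesssim2^{3s/4}T\Delta$. Since $\ell\le2\sqrt{Tq}$, it also gives $\mathbb E\sum_t\omega_t\lesssim\ell\varepsilon+pT\varepsilon$. Summed over layers, this is $\mathcal O(\ell+T\Delta)=\mathcal O(T\Delta)$. Equations (4), (5) and (9) finish the proof as before. ∎

## C CALIBRATING THE FEEDBACK LOWER BOUND

### C.1 Proof of Theorem 1

Proposition 1 supplies the first term of $\Delta$. We may therefore assume $r/B>\kappa\Lambda/n$, and must prove the bound $\Omega(T\min\{1,\sqrt{r/B}\})$.

**The case $r<30$.** If $4B\le T$, apply Lemma 2 with $f=0$ and $\mathcal X=\{\pm1\}$. Otherwise $r/B<120/T\le120\kappa\Lambda/n$, and Proposition 1 suffices.

**The case $r\ge30$.** Put $x=r\max\{1,n/B\}$. Since $\log^*q=\log^*(n/B)+r-1$, equation (1) gives

$$\log^*q\ge\log^*x+r-\log^*r-2\ge\log^*x+r/2+7. \tag{11}$$

Take $f=\lfloor r/4\rfloor$, $m=\lceil4B/(f+1)\rceil$, and $k=\min\{K,\lfloor d/m\rfloor\}$. Then

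$$B/r\le m\le B<rn,\qquad m<1+16B/r.$$

By (11), $K,d\ge q\ge256$. Hence $16n\le T$ and $m\le T$.

We first show that $k$ is large. We have $\kappa<x<q$, so $\kappa=\log(e+u)$ and $n/d\le e^x/K$. Consequently

$$k\ge\min\{K,d/(2rn)\}\ge Ke^{-2x}\ge qe^{-2x}.$$

By (1), $\log^*q\le\max\{\log^*k,\log^*x+2\}+1$. Combining this with (11) yields

$$\log^*k\ge\log^*q-1\ge\log^*(2x^2)+2f+5.$$

With $g=m^{-1/2}$ and $N=\lfloor T/m\rfloor$, we also have

$$Ng^2/k\le\max\{(n/m)^2,\,2n/m\}\le2x^2.$$

Lemma 1 therefore verifies the hypothesis of Lemma 2 for $\mathcal X=\{e_1,\dots,e_k\}$. The resulting bound is $T/(8\sqrt m)\gtrsim T\min\{1,\sqrt{r/B}\}$. ∎

### C.2 Proof of Corollary 1

For part 1, we may assume $\kappa\Lambda<n$. Then $B=\lceil B_*\rceil\le2B_*$, so $\kappa\le2r_*n/B$. By (1), $r\le r_*+\log^*(2r_*)+1\lesssim r_*$. Theorem 2 and Proposition 1 give the claim.

For part 2, round the expected query count up to a positive integer $B$. If $c$ is small, then $\kappa\Lambda/n$ is small and $B_*$ is large. It therefore suffices to show $B=\Omega_C(B_*)$.

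Suppose $B\le d/4$. Theorem 1 gives $r/B=\mathcal O_C(\kappa\Lambda/n)$, so we need $r=\Omega_C(r_*)$. This is immediate if $\kappa=q$. Otherwise $\Lambda\le\kappa$ and $n/B=\mathcal O_C(\kappa^2)$, so $r\ge\max\{1,r_*-\mathcal O_C(1)\}$.

Suppose $B>d/4$. We show that $B_*\lesssim d$. The horizon condition gives $n\le d\kappa\Lambda$, which suffices if $r_*\le3$. If $r_*\ge4$, then $e+u=e^\kappa\le q$. Hence $B_*\le r_*n\le dr_*q/K\lesssim d$. ∎

## D THE SEQUENTIAL BENCHMARK

This appendix proves the lower half of Proposition 1.

### D.1 Codes that resist adaptive measurement

An *experiment of energy $s$* observes finitely many values $Y_t=w_t^\top g+\eta_t$ with standard Gaussian noise. The vectors $w_t$ are chosen adaptively, subject to $\sum_t\|w_t\|^2\le s$ on every path.

Call $g_1,\dots,g_N\in\mathbb R^k$ a *$(k,s)$-code* if:

- $\|g_a\|^2\le2k$, and $(g_a-g_b)^\top g_a\ge k/2$ for $b\ne a$;
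- every experiment of energy $s$ misidentifies a uniformly chosen word with probability at least $1/4$.

The $2k$ vectors $\pm\sqrt k\,e_i$ form a $(k,1/4)$-code. Indeed, the average relative entropy from the null law to the laws of the words is at most $1/8$. Pinsker's inequality then bounds the success probability by $1/(2k)+1/4$.

Larger energies require a soft-covering argument, in the spirit of Han & Verdú (1993), that holds for all adaptive experiments at once.

**Lemma 5.** *There is a universal $C_0\ge1$ such that a $(k,s)$-code with $N$ words exists whenever $s\ge1$ and $ke^{C_0s}\le N\le e^{k/C_0}$.*

*Proof.* Draw the words independently from the standard Gaussian law $\Phi$. Let $F(x)=e^{\min\{x,15s\}}$. Let $\mathcal F$ consist of the functions $g\mapsto b^\top g-\frac12g^\top Vg-z$ with $\|b\|,|z|\le10s^2$, $V\succeq0$, and ${\rm tr}\,V\le s$. Put

$$D=\sup_{f\in\mathcal F}\Big\{\int F(f)\,d\Phi-\frac1N\sum_aF(f(g_a))\Big\}\ge0.$$

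Symmetrization and contraction give, with independent signs $\epsilon_a$,

$$\mathbb ED\le2e^{15s}\,\mathbb E\sup_{f\in\mathcal F}\frac1N\sum_a\epsilon_af(g_a)\lesssim s^2e^{15s}\sqrt{k/N}.$$

The linear and constant parts use Cauchy–Schwarz. The quadratic part uses desymmetrization and the bound $\mathbb E\|N^{-1}\sum_ag_ag_a^\top-I\|\lesssim\sqrt{k/N}$ for $N\ge k$ (Vershynin, 2018, Theorem 4.7.1).

By Bernstein's inequality, every $g_a^\top g_b$ lies within $k/4$ of $k\mathbf 1\{a=b\}$, except with probability $2N^2e^{-\Omega(k)}$. For large $C_0$, we can therefore fix words that satisfy the first code condition and have $D\le1/10$.

Now take any experiment, and put $V=\sum_tw_tw_t^\top$ and $b=\sum_tY_tw_t$. Let $P_g$ be the law of its history, including its seed, and let $\bar P=\int P_g\,d\Phi$. Under the prior $\Phi$, the posterior is Gaussian with covariance $(I+V)^{-1}$ and mean $\mu=(I+V)^{-1}b$. Thus

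$$\iota(g):=\log\frac{dP_g}{d\bar P}=b^\top g-\tfrac12g^\top Vg-z,\qquad z=\tfrac12\mu^\top(I+V)\mu-\tfrac12\log\det(I+V).$$

Under that prior,

$$\mathbb E\|\mu\|^2=\mathbb E\,{\rm tr}\big(I-(I+V)^{-1}\big)\le s,\qquad \mathbb E\iota=\tfrac12\mathbb E\log\det(I+V)\le s/2.$$

Since $\mathbb Ee^{-\iota}=1$, we also have $\mathbb E\iota_+\le3s/2$. By Markov's inequality, the events $\mathcal E=\{\|\mu\|^2\le10s\}$ and $\{\iota\le15s\}$ hold together with probability at least $0.8$. Hence $\mathbb E_{\bar P}[\mathbf 1_{\mathcal E}\int F(\iota)\,d\Phi]\ge0.8$.

On $\mathcal E$, the function $\iota$ belongs to $\mathcal F$. The error probability of any answer $\widehat a$ is therefore

$$\mathbb E_{\bar P}\frac1N\sum_{a\ne\widehat a}e^{\iota(g_a)}\ge\mathbb E_{\bar P}\Big[\frac{\mathbf 1_{\mathcal E}}N\sum_aF(\iota(g_a))\Big]-\frac{e^{15s}}N\ge0.7-\frac{e^{15s}}N\ge\frac14.\qquad∎$$

### D.2 A hierarchy of codewords

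We follow the multiscale pattern of Li et al. (2024) and Anonymous (2027), with codewords in place of signs.

**Lemma 6.** *Suppose a $(k,s)$-code with at most $K$ words exists. For integers $m,J\ge1$ with $mk<d$ and $mJ\le T$,*

$$\mathfrak R_{\rm seq}\gtrsim\min\{\sqrt{mksJT},\ 16^{-J}T/\sqrt m\}.$$

*Proof.* Draw independent uniform indices $I_{i,j}$ for $i\le m$ and $j\le J$. Set

$$\psi_{i,j}=\frac1{\sqrt{mk}}\sum_{l=1}^j16^{-l}g_{I_{i,l}},\qquad \theta=(1/2,\psi_{1,J},\dots,\psi_{m,J}),$$

padded with zeros. Since $\|\psi_{i,j}\|^2\le2/(225m)$, we have $\|\theta\|\le1$.

Run the stages $(i,j)$ in lexicographic order for $\ell=\lfloor T/(mJ)\rfloor$ rounds each, and use zero features afterwards. Put

$$\tau=\min\big\{\sqrt{s/(3k\ell)},\ 16^{-J}/(k\sqrt{3m})\big\}.$$

In stage $(i,j)$, action $a$ is $\tau16^j\sqrt{mk}$ times the vector with first coordinate $-2g_a^\top\psi_{i,j-1}$, with $g_a$ in group $i$, and with zeros elsewhere. Its squared norm is at most $3\tau^2256^Jmk^2\le1$. Its mean is

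$$\tau\sum_{l\ge j}16^{j-l}g_a^\top g_{I_{i,l}}.$$

Every action other than $I_{i,j}$ thus loses at least $\tau k(1/2-4/15)\ge\tau k/5$.

Condition on all indices except $I_{i,j}$. The contexts through stage $(i,j)$ do not depend on this index. After known terms are subtracted, the rewards form an experiment on $g_{I_{i,j}}$ with energy at most $2k\tau^2\ell\sum_{l\ge0}256^{-l}\le s$. Each round of the stage is therefore wrong with probability at least $1/4$. The stages occupy at least $T/2$ rounds, so the average regret is at least $T\tau k/40$. ∎

### D.3 Choosing the code

**The case $u\le1$ or $T\le d$.** Use the $(k,1/4)$-code with

$$k=\max\{1,\lfloor\min\{K,T\}/2\rfloor\},\qquad m=\max\{1,\lfloor\sqrt{T/k}/2\rfloor\},\qquad J=1.$$

Since $T\min\{K,T\}\le d^2$, we have $mk\le d/2$. Lemma 6 recovers the bound $\Omega(\min\{T,K^{1/4}T^{3/4}\})$ of Abe & Long (1999). This suffices when $u\le1$, because $\kappa\Lambda\asymp1$. When $u>1$ and $T\le d$, we have $K>T$ and the bound is $\Omega(T)$.

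**The case $u>1$ and $T>d$.** There is a code with at most $K$ words such that

$$s\gtrsim\kappa,\qquad \tfrac13\min\{d,K/\sqrt u\}\le k\le d/2.$$

If $\kappa$ is below a large universal constant, use the $(k,1/4)$-code with $k=\lfloor\min\{d,K\}/2\rfloor$. Otherwise put $w=\min\{K,u\}\ge e^\kappa-e$ and take

$$k=\lfloor\min\{d/2,K/\sqrt w\}\rfloor,\qquad s=\kappa/(6C_0^2),\qquad N=\lceil ke^{C_0s}\rceil.$$

Then $k\ge\kappa/3$, $N\le k\sqrt w\le K$, and $\log N\le k/C_0$, so Lemma 5 applies.

Let $m=\lfloor d/(2k)\rfloor$, $X=T/(md\kappa)$, and $J=\max\{1,\lfloor\log_{512}X\rfloor\}$. Then $d/4\le mk<d$ and $mJ\le T$. Lemma 6 gives

$$\mathfrak R_{\rm seq}\gtrsim\sqrt{dT\kappa\min\{J,256^{-J}X\}}\gtrsim\sqrt{dT\kappa\log(1+X)}.$$

Since $\kappa\le\log(e+u)$, we have $X\gtrsim\min\{T/(d\kappa),u^{1/4}\}$. If $T\le d\kappa$, the bound is $\Omega(T)$. Otherwise

$$\log(1+X)\gtrsim\log\big(e+\min\{T/(d\kappa),u\}\big)\ge\Lambda.$$

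As $n=T/d$ in this case, Proposition 1 follows. ∎
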